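# A Speed Limit for Resampling in Diffusion Based Image Inpainting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast resampling can converge in the linear model of diffusion based inpainting of Rout, Parulekar, Caramanis and Shakkottai. Images lie in a subspace of dimension $\rho d$ in $\mathbb R^d$, and each pixel is observed independently with probability $q\ge\rho$. Put $\Gamma=\frac{q(1-\rho)}{\rho(1-q)}$. We prove that on *every* subspace, $R$ rounds leave a relative mean squared error of at least $\frac{1-\rho}{e(R+1)}\Gamma^{-R}$, whatever mask-independent linear networks, noise schedule and memory are used. On incoherent subspaces we find the limiting optimal error exactly for each $R$. An over-relaxed RePaint$^+$ attains it, with contraction factor $1/\Gamma$. The lower bounds follow from a sharp inequality, valid for every data distribution, that compares few rounds with few pixels. We also construct a subspace on which two rounds do strictly better than on a random one.

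## 1 Introduction

We ask how many resampling rounds are needed to inpaint an image with a network that was not trained for the given mask. RePaint [Lug+22] alternates between applying a pretrained denoising diffusion probabilistic model (DDPM) and pasting the known pixels over its output. The mask enters only through pasting, so one network serves all masks. The price is a sequence of rounds.

Rout et al. [RPCS23] analyzed this procedure for data on a linear subspace. They removed a bias from RePaint and proved that the resulting algorithm, RePaint$^+$, converges linearly on every valid mask. Their rate is an upper bound for one algorithm with one set of weights. Faster convergence might come from more diffusion states, other alignment coefficients, momentum, or a separate network trained for each round. It might also come from a favorable data subspace. We show how much all of these can achieve together.

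One line of lower bounds for diffusion models constructs hard distributions, using cryptography [GJPPX24] or structure hidden behind a score oracle [XP26]. These arguments do not apply to a subspace that the network already knows.

A second line treats random instances. The closest result is by Lacotte and Pilanci [LP20]. For least squares preconditioned by a Haar or randomized Hadamard sketch, they show that the factor we call $1/\Gamma$ is optimal among first-order methods as the dimension grows. Their proof optimizes a scalar polynomial against a known limiting spectrum. Low-degree lower bounds [SW22] cover more general estimators, and match approximate message passing in specific random models [MW22, FJSW26]. An arbitrary subspace supplies neither a limiting spectrum nor such a model.

A third line compares all frames under random erasures. Haikin, Zamir and Gavish [HZG18] bound spectral moments up to order four. Equiangular tight frames, whose random subframes have the limiting spectrum of the Haar model [Kun23], are conjectured in [HGMZ21] to be optimal for several performance measures. Spectral bounds do not control our networks, whose weights need not commute with the data projection.

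### 1.1 Contributions

Our main result is a sharp limit on resampling that holds for each subspace, in each dimension.

First, we bound the errors reachable in few rounds by the Bayes error under a sparser mask, for any data distribution (**Theorem 3**).

Next, we specialize to the linear model. Every subspace obeys the factor $1/\Gamma$. Its advantage over an explicit benchmark curve is at most $e^2$ on average over any window $M\le R\le2M$ (**Theorem 4**).

We then show that the benchmark is the exact limiting optimum on incoherent subspaces. **Algorithm 1** reaches it with the unmodified DDPM weights (**Theorem 6**).

Finally, we give two examples. One subspace beats the benchmark in two rounds (**Theorem 7**). Another needs a number of rounds linear in its dimension (**Proposition 8**).

**Notation:** $D(v)$ is the diagonal matrix with diagonal $v$. A mask $m\in\{0,1\}^d$ marks the missing pixels, and $s=\mathbf 1-m$ marks the observed ones. For $T\subseteq[d]$, we write $s_T=\prod_{i\in T}s_i$ and $x_T=(x_i)_{i\in T}$. The standard basis vectors are $\mathbf e_i$. Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

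## 2 Background on Resampling

### 2.1 RePaint$^+$ in the Linear Model

In [RPCS23], an image is $x=Az$, where $z\sim\mathcal N(0,I_k)$ and $A\in\mathbb R^{d\times k}$ has orthonormal columns. Write $P=AA^T$. Training a linear two-state DDPM with variance $\beta$ gives the weights $\sqrt{1-\beta}\,P$, which become $P$ after realignment. RePaint$^+$ alternates $P$ with
$$\mathsf{Paste}(v)=D(m)v+D(s)x .$$
A mask is *valid* if $\lambda_{\max}=\|PD(m)\|<1$. On such a mask, the error after $R$ rounds is $O(\lambda_{\max}^R)$ [RPCS23, Theorem 4]. The iteration matrix is $PD(m)P$, so in the slowest direction the squared error in fact contracts by $\lambda_{\max}^4$ per round.

### 2.2 Linear Resamplers

We keep the pasting step and the linearity of the networks, and leave everything else free.

An **$R$-round linear resampler** applies $\mathsf{Paste}$ to finitely many vectors in each of $R$ rounds. Each of these vectors is an affine function of those returned in earlier rounds. The output is an affine function of all returned vectors. The affine maps may depend on the laws of $x$ and $m$, and on a random seed independent of $(x,m)$. They may not depend on the realized image or mask.

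The seed supplies any injected noise. Pasting a noisy copy of the known part is allowed, because for $\alpha\neq0$,
$$D(m)v+D(s)(\alpha x+\xi)=\xi+\alpha\,\mathsf{Paste}\big((v-\xi)/\alpha\big).$$
So is a guidance step, because $D(s)(v-x)=v-\mathsf{Paste}(v)$. The class therefore contains RePaint and both versions of RePaint$^+$, with any affine networks and any alignment coefficients. Here $R$ counts pasting steps over all diffusion states.

Our lower bounds hold for a larger class. An estimator has **order $R$** if
$$\hat x=\sum_{|T|\le R}s_T\,f_T(x_T), \tag{1}$$
where the $f_T$ are arbitrary square-integrable functions with values in $\mathbb R^d$. This is coordinate degree in the sense of [Kun24]. It includes all polynomials of degree $R$ in the mask and the masked image.

**Lemma 1.** *For a fixed seed, the outputs of $R$-round linear resamplers are exactly the estimators (1) with affine $f_T$.*

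*Proof.* See Appendix A.1. The degree count is that of the polynomial method [BBCMW01]. ∎

Some restriction on the networks is necessary. An unrestricted nonlinear network could read the mask from $\mathsf{Paste}(0)$ and solve least squares in one round.

## 3 Theoretical Results

We prove the lower bounds in §3.2.1 and §3.2.2, match them in §3.2.3, and give the examples in §3.2.4.

### 3.1 Problem Setup

The bits $s_i$ are independent Bernoulli variables with mean $q\in(0,1)$, independent of $x$. The *risk* of an estimator is $\mathbb E\|x-\hat x\|^2/\mathbb E\|x\|^2$.

Let $\mathcal E_R=\mathcal E_R(q)$ be the infimum of the risk over estimators of order $R$. It is nonincreasing in $R$. By Lemma 1 and averaging over the seed, every $R$-round linear resampler has risk at least $\mathcal E_R$.

Let $\mathcal B(q)$ be the Bayes risk, the infimum over all functions of $(s,D(s)x)$. If $x$ is not constant, then $\mathcal E_R(q)\ge\mathcal B(q)>0$, since all pixels are missing with positive probability.

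### 3.2 Main Insights from the Analysis

**Assumption 2.** *The image follows the linear model of §2.1, and $\rho=k/d$ satisfies $0<\rho\le q<1$.*

Define the odds, the odds ratio and the benchmark curve by
$$\tau=\frac q{1-q},\qquad \Gamma=\tau\,\frac{1-\rho}{\rho},\qquad \mathcal E_R^*=\Big(1+\frac1{1-\rho}\sum_{r=1}^R\Gamma^r\Big)^{-1}. \tag{2}$$
Assumption 2 gives $\Gamma\ge1$. The benchmark has order $\Gamma^{-R}$ when $q>\rho$, and order $1/R$ when $q=\rho$.

The lower bound rests on the fact that (1) can be evaluated at a mask whose entries are not bits. Suppose only a fraction $p<q$ of the pixels is observed. Give each observed pixel the weight $q/p$, as in inverse probability weighting [HT52]. This restores the mean of each mask entry and multiplies its variance by $\frac{q(1-p)}{p(1-q)}$. The risk then grows by at most the $R$-th power of that factor. A resampler that converged too fast would thus recover the image from fewer than $k$ pixels.

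#### 3.2.1 Trading Rounds for Pixels

Mixing reweighted estimators of different orders makes this argument sharp.

**Theorem 3 (Rounds versus Pixels).** *Let $x$ be any nonconstant random vector with finite second moment. Let $q,t\in(0,1)$, and define $q_t$ by $\frac{q_t}{1-q_t}=t\,\frac q{1-q}$. Then*
$$(1-t)\sum_{R=0}^\infty\frac{t^R}{\mathcal E_R(q)}\le\frac1{\mathcal B(q_t)}.$$
*In particular, $\mathcal E_R(q)\ge t^R\,\mathcal B(q_t)$ for every $R$.*

*Proof.* See Appendix A.2. ∎

Any information-theoretic obstruction at a low sampling rate therefore limits the speed of resampling at all higher rates.

#### 3.2.2 Image Inpainting on an Arbitrary Subspace

In the linear model, the only obstruction we need is a count of dimensions.

**Theorem 4 (Speed Limit).** *Under Assumption 2, the following hold for every $A$.*

*(a) For every $0<t<1/\Gamma$,*
$$\sum_{R=0}^\infty\frac{t^R}{\mathcal E_R}\le\sum_{R=0}^\infty\frac{t^R}{\mathcal E_R^*}.$$

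*(b) For every $R\ge1$,*
$$\mathcal E_R\ge\frac{1-\rho}{e\,(R+1-\rho)}\,\Gamma^{-R}\ge\frac{\mathcal E_R^*}{e\,(R+1)}.$$

*(c) For every $M\ge1$,*
$$\frac1{M+1}\sum_{R=M}^{2M}\frac{\mathcal E_R^*}{\mathcal E_R}\le e^2 .$$

*Proof.* See Appendix A.3. ∎

The theorem has three consequences.

**Number of rounds:** For $q>\rho$, reaching risk $\epsilon$ takes at least
$$\frac{\log(1/\epsilon)-\log\log(1/\epsilon)}{\log\Gamma}-O(1)$$
rounds as $\epsilon\to0$. The constant depends only on $q$ and $\rho$.

**Critical sampling:** At $q=\rho$, the first bound in (b) reads $\mathcal E_R\ge\mathcal E_R^*/e$. No subspace then allows a risk smaller than order $1/R$.

**Patch masks:** Suppose the pixels are partitioned into patches, each observed independently with probability $q$. The proofs apply with $T$ ranging over sets of patches, so the same lower bounds hold.

For networks with bounded weights, the error cannot be attributed to a few bad masks.

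**Corollary 5.** *Under Assumption 2, consider an $R$-round linear resampler that pastes one vector per round. Suppose its coefficients are fixed $d\times d$ matrices of norm at most $K$, with arbitrary random offsets. Let $\ell(m)$ be its risk given the mask. There is $c=c(K,R,\rho)>0$ such that*
$$\Pr[\ell(m)\le\mathcal E_R-u]\le e^{-cu^2d}\qquad\text{for all }u>0.$$

*Proof.* See Appendix A.4. ∎

#### 3.2.3 Image Inpainting using Over-relaxed RePaint$^+$

Algorithm 1 lengthens both steps of RePaint$^+$ and takes a weighted sum of the denoised iterates. Its iteration is a linear instance of orthogonal approximate message passing [MP17]. What is new here is its optimality among all estimators of the same order.

> **Algorithm 1: Over-relaxed RePaint$^+$**
>
> **Input:** realigned DDPM weights $P$, parameters $q,\rho$, number of rounds $R$.
>
> Set $y_0=0$. For $r=1,\dots,R$:
>
> 1. Pasting: $v_r=y_{r-1}+\frac1q\big(\mathsf{Paste}(y_{r-1})-y_{r-1}\big)$.
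> 2. Denoising: $y_r=v_r+\frac1{1-\rho}(Pv_r-v_r)$.
>
> **Output:** $\hat x=\frac{\mathcal E_R^*}{1-\rho}\sum_{r=1}^R\Gamma^r\,Pv_r$.

Define the *coherence* of the subspace by $\mu=\max_{i,j}|(P-\rho I)_{ij}|$. By concentration on the sphere, a uniformly random subspace has $\mu=O(\sqrt{\log d/d})$ with high probability.

**Theorem 6 (Exact Optimum).** *Let Assumption 2 hold.*

*(a) There is $C=C(R,q,\rho)$ such that, for every $x$ in the subspace, Algorithm 1 satisfies*
$$\Big|\,\mathbb E_m\|x-\hat x\|^2-\mathcal E_R^*\|x\|^2\Big|\le C\mu\|x\|^2 .$$

*(b) Fix $q$ and $\rho$. Along any sequence of subspaces with $\mu\to0$, we have $\mathcal E_R\to\mathcal E_R^*$ for every $R$.*

*Proof.* See Appendix A.5. ∎

**Sharpness:** In this limit, Theorem 4(a) becomes an equality for all $t$ at once. For $q>\rho$, the lower bound on the number of rounds is tight up to an additive $O(\log\log(1/\epsilon))$.

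**No gain from further training:** On incoherent subspaces, linear networks trained end to end for the mask distribution have no limiting advantage over the DDPM weights, at any depth or width.

**Comparison with RePaint$^+$:** On a uniformly random subspace with $q>\rho$, the quantity $\lambda_{\max}$ converges in probability to $\sqrt{q\rho}+\sqrt{(1-q)(1-\rho)}$ [Joh08]. Near the threshold, $1-\lambda_{\max}^4$ therefore has order $(q-\rho)^2$, whereas $1-1/\Gamma$ has order $q-\rho$.

For example, take $\rho=0.1$ and $q=0.2$. The two contraction factors are $0.9604$ and $4/9$. Algorithm 1 reaches risk $10^{-6}$ in 17 rounds when $\mu$ is small enough. By Theorem 4(b), no subspace permits fewer than 13.

#### 3.2.4 Structured vs Incoherent Subspaces

Theorems 4 and 6 suggest that $\mathcal E_R\ge\mathcal E_R^*$ for every subspace and every $R$. This would be the analogue for resampling of the optimality conjecture in [HGMZ21]. It is false, so Theorem 4(a) cannot be strengthened to a termwise inequality.

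**Theorem 7.** *There are fixed $\rho<q<1$, and subspaces with $k/d=\rho$ and arbitrarily large $d$, on which a two-round linear resampler has risk at most $0.999\,\mathcal E_2^*$.*

*Proof.* See Appendix A.6. ∎

The construction uses pairs of nearly identical pixels. Either pixel of a pair reveals one coordinate. Their small difference reveals another, which becomes accessible in the second round.

In the other direction, Theorem 6 needs some hypothesis on the subspace, even when nearly all masks are valid.

**Proposition 8.** *Let $k<d$ be even and $q\in(0,1)$. There is a subspace for which every mask with at least $k$ observed pixels is valid, but every linear resampler with at most $k/2$ rounds has risk at least $(1-q)/3$.*

*Proof.* See Appendix A.7. ∎

## 4 Conclusion

Under random masks, the contraction factor of RePaint$^+$ can be improved to $\frac{\rho(1-q)}{q(1-\rho)}$ on incoherent subspaces. No linear network improves it further on any subspace. Two questions remain. The largest possible advantage $\mathcal E_R^*/\mathcal E_R$ at a single $R$ can exceed one and is at most $e(R+1)$, and we do not know whether it is bounded. Also, our bounds do not cover methods such as conjugate gradients, whose step sizes are nonlinear functions of the observed data.

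## A Technical Proofs

### A.1 Proof of Lemma 1

Let $\mathcal F_r$ be the span of the functions $s_T$ and $s_Tx_i$, where $|T|\le r$ and $i\in T$. The estimators (1) with affine $f_T$ are those whose coordinates lie in $\mathcal F_R$.

Since $s_is_T=s_{T\cup\{i\}}$, we have $s_i\mathcal F_{r-1}\subseteq\mathcal F_r$. Also,
$$\mathsf{Paste}(v)_i=v_i+s_ix_i-s_iv_i .$$
By induction, every coordinate returned in round $r$ lies in $\mathcal F_r$.

Conversely, $\mathsf{Paste}(0)$ supplies every $s_ix_i$ in the first round. If a scalar $c$ is available after round $r-1$, then
$$s_ic=c+\mathsf{Paste}(0)_i-\mathsf{Paste}(c\,\mathbf e_i)_i$$
is available after round $r$. Hence all generators of $\mathcal F_R$ are available after $R$ rounds. ∎

### A.2 Proof of Theorem 3

Normalize $\mathbb E\|x\|^2=1$ and write $\tau=q/(1-q)$. Fix $M$. For each $0\le R\le M$, take an estimator of order $R$, with coefficient functions $f_{R,T}$ and risk $\varepsilon_R>0$ at rate $q$. For $u\in\mathbb R^d$, define
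$$F_R(x,u)=x-\sum_{|T|\le R}q^{|T|}f_{R,T}(x_T)\prod_{i\in T}u_i .$$
This is a multilinear polynomial of degree at most $R$ in $u$. Expanding around $u=\mathbf 1$ gives
$$F_R(x,u)=\sum_{|T|\le R}c_{R,T}(x)\prod_{i\in T}(1-u_i),$$
with square-integrable coefficients $c_{R,T}$.

Let $s$ have any rate $p\in(0,1)$. Then $F_R(x,s/p)$ is the error of an estimator that uses only observed pixels, since $f_{R,T}(x_T)$ appears multiplied by $s_T$.

The variables $1-s_i/p$ are independent and centered, with variance $(1-p)/p$. Their products are therefore orthogonal; up to scaling, they form the biased Fourier basis [OD14, Chapter 8]. At $p=q$ we recover the original estimator, so
$$\varepsilon_R=\sum_{|T|\le R}\tau^{-|T|}\,\mathbb E\|c_{R,T}\|^2. \tag{3}$$

Now take $p=q_t$, for which the variance is $(t\tau)^{-1}$. If weights $w_0,\dots,w_M$ sum to one, then $\sum_Rw_RF_R(x,s/q_t)$ is also the error of an estimator. Thus
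$$\mathcal B(q_t)\le\sum_{|T|\le M}(t\tau)^{-|T|}\,\mathbb E\Big\|\sum_{R=|T|}^Mw_R\,c_{R,T}\Big\|^2 .$$
By Cauchy–Schwarz,
$$\Big\|\sum_{R=|T|}^Mw_R\,c_{R,T}\Big\|^2\le\frac{t^{|T|}}{1-t}\sum_{R=|T|}^Mw_R^2\,t^{-R}\|c_{R,T}\|^2 .$$
Substituting this and using (3) gives
$$\mathcal B(q_t)\le\frac1{1-t}\sum_{R=0}^Mw_R^2\,t^{-R}\varepsilon_R .$$
Set $Z=\sum_{R\le M}t^R/\varepsilon_R$ and $w_R=t^R/(\varepsilon_RZ)$. The right side becomes $1/((1-t)Z)$. Letting each $\varepsilon_R$ tend to $\mathcal E_R$, and then $M\to\infty$, proves the first claim.

For the second, monotonicity gives $t^R/\mathcal E_R\le(1-t)\sum_{j\ge R}t^j/\mathcal E_j$. ∎

### A.3 Proof of Theorem 4

Given $s$, the component of $z$ in $\ker(D(s)A)$ is a standard Gaussian independent of the observations. This kernel has dimension at least $k-\sum_is_i$. Since $\|x-\hat x\|\ge\|z-A^T\hat x\|$, we obtain
$$\mathcal B(p)\ge1-p/\rho. \tag{4}$$

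**(a)** Put $\zeta=\Gamma t=\frac{q_t(1-\rho)}{\rho(1-q_t)}$. Then $\zeta<1$, so $q_t<\rho$. Exchanging the sums in (2) gives
$$(1-t)\sum_{R\ge0}\frac{t^R}{\mathcal E_R^*}=1+\frac{\zeta}{(1-\rho)(1-\zeta)}=\frac1{1-q_t/\rho}. \tag{5}$$
Theorem 3 and (4) now give (a).

**(b)** Choose $t$ so that $\zeta=R/(R+1)$. Then $t^R\ge\Gamma^{-R}/e$, and (5) gives $1-q_t/\rho=\frac{1-\rho}{R+1-\rho}$. The first inequality follows from $\mathcal E_R\ge t^R\mathcal B(q_t)$ and (4). The second follows from $\mathcal E_R^*\le(1-\rho)\Gamma^{-R}$.

**(c)** Put $a_R=\Gamma^{-R}/\mathcal E_R^*$. From (2),
$$a_{R+1}-a_R=\Gamma^{-R}\Big(\frac1\Gamma+\frac\rho{1-\rho}\Big).$$
Since $\Gamma\ge1$, the sequence $a_R$ is increasing and concave.

Take $\zeta=M/(M+1)$. The probability distribution $(1-\zeta)\zeta^R$ on $R\ge0$ has mean $M$. Part (a) and Jensen's inequality give
$$(1-\zeta)\sum_{R\ge0}\zeta^Ra_R\frac{\mathcal E_R^*}{\mathcal E_R}\le(1-\zeta)\sum_{R\ge0}\zeta^Ra_R\le a_M .$$
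For $M\le R\le2M$, we have $a_R\ge a_M$ and $\zeta^R\ge e^{-2}$. Keeping only these terms proves (c). ∎

### A.4 Proof of Corollary 5

The error has the form $L(s)x+b$, where $b$ depends only on the mask and the seed. Since $x$ is centered and independent of both,
$$\ell(m)\ge\ell_0(m):=\|L(s)A\|_F^2/k .$$
The function $\ell_0$ is the conditional risk of the same resampler with its offsets removed. Hence $\mathbb E\ell_0\ge\mathcal E_R$.

The matrix $L(s)$ is a signed sum of products of the coefficient matrices and $D(s)$. The number and lengths of these products are bounded in terms of $R$. Flipping one bit changes $D(s)$ by a matrix of nuclear norm one. So there is $C=C(K,R)$ such that $\|L(s)\|\le C$, and each flip changes $L(s)$ by at most $C$ in nuclear norm.

A flip therefore changes $\ell_0$ by at most $2C^2/k$. McDiarmid's inequality gives the claim with $c=\rho^2/(2C^4)$. ∎

### A.5 Proof of Theorem 6

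**(a)** Assume $\|x\|=1$. Constants in $O(\cdot)$ depend only on $R,q,\rho$, and $\mu\le1$. Put
$$\eta_i=1-s_i/q,\qquad X=D(\eta),\qquad U=\frac{P-\rho I}{1-\rho}.$$
Then $\|X\|\le1/q$, $\|U\|\le1/(1-\rho)$ and $Ux=x$. The two steps of the algorithm say that $x-v_r=X(x-y_{r-1})$ and $y_r=Uv_r$. Thus $h_r=x-v_r$ satisfies
$$h_1=Xx,\qquad h_{r+1}=XUh_r,\qquad x-\hat x=\mathcal E_R^*\Big(x+\frac1{1-\rho}\sum_{r=1}^R\Gamma^rPh_r\Big). \tag{6}$$

For functions of the mask with values in $\mathbb R^d$, write $|g|^2=\mathbb E_m\|g\|^2$. Put $\eta_T=\prod_{i\in T}\eta_i$. The functions $\eta_T\mathbf e_i$ form an orthogonal basis, with squared norms $\tau^{-|T|}$. Among those with $|T|=r$, let $\mathcal I_r$ be the span of the ones with $i\in T$. Let $\mathcal O_r$ be the span of the ones with $i\notin T$. We use three facts.

1. A constant matrix preserves $\mathcal I_r\oplus\mathcal O_r$, and these spaces are orthogonal for different $r$.
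2. $X$ maps $\mathcal O_r$ into $\mathcal I_{r+1}$ and multiplies squared norms by $1/\tau$. Indeed, $X\eta_T\mathbf e_i=\eta_{T\cup\{i\}}\mathbf e_i$ for $i\notin T$.
3. If $g\in\mathcal I_r$, the $\mathcal I_r$-component of $(P-\rho I)g$ has norm at most $r\mu|g|$. Indeed, the coefficient of $\eta_T$ in $g$ is supported on $T$, and the $T\times T$ block of $P-\rho I$ has norm at most $r\mu$.

For $g\in\mathcal I_r$, fact 3 and $P^2=P$ give
$$|Pg|^2=\langle g,Pg\rangle=(\rho+O(\mu))|g|^2,$$
$$|Ug|^2=\frac{(1-2\rho)|Pg|^2+\rho^2|g|^2}{(1-\rho)^2}=\Big(\frac\rho{1-\rho}+O(\mu)\Big)|g|^2 .$$

Set $g_1=Xx\in\mathcal I_1$, so that $|g_1|^2=1/\tau$. Let $g_{r+1}\in\mathcal I_{r+1}$ be $X$ applied to the $\mathcal O_r$-component of $Ug_r$. By fact 3, the discarded component has norm $O(\mu)|g_r|$. Hence $|g_{r+1}|^2=(\Gamma^{-1}+O(\mu))|g_r|^2$. Induction gives, for $r\le R$,
$$|h_r-g_r|=O(\mu),\qquad |Pg_r|^2=\frac\rho\tau\,\Gamma^{1-r}+O(\mu)=(1-\rho)\Gamma^{-r}+O(\mu).$$
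By fact 1, the functions $x,Pg_1,\dots,Pg_R$ are orthogonal. Substituting in (6) yields
$$|x-\hat x|^2=(\mathcal E_R^*)^2\Big(1+\frac1{1-\rho}\sum_{r=1}^R\Gamma^r\Big)+O(\mu)=\mathcal E_R^*+O(\mu).$$

**(b)** Part (a) gives $\liminf1/\mathcal E_j\ge1/\mathcal E_j^*$ for every $j$. Fix $R$, an integer $M\ge R$, and $0<t<1/\Gamma$. By Theorem 4(a),
$$\frac{t^R}{\mathcal E_R}\le\sum_{j\ge0}\frac{t^j}{\mathcal E_j^*}-\sum_{j\le M,\ j\ne R}\frac{t^j}{\mathcal E_j}.$$
Therefore
$$\limsup\frac{t^R}{\mathcal E_R}\le\frac{t^R}{\mathcal E_R^*}+\sum_{j>M}\frac{t^j}{\mathcal E_j^*}.$$
The series converges by (5), so its tail vanishes as $M\to\infty$. ∎

### A.6 Proof of Theorem 7

**The subspace.** Put $k_1=518n$ and $k_2=10n$. Let $u_1,\dots,u_{10k_1}$ be the union of ten orthonormal bases of $\mathbb R^{k_1}$, chosen so that $c_{jl}=\langle u_j,u_l\rangle$ satisfies $c_{jl}^2\le10^{-3}$ for $j\ne l$. Independent uniformly random bases have this property with high probability when $n$ is large. Fix such an $n$ and such bases. With $Q_j=u_ju_j^T$, we have
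$$\sum_jQ_j=10I,\qquad\sum_{l\ne j}Q_jQ_l=9Q_j,\qquad\sum_{l\ne j}c_{jl}^2=9. \tag{7}$$

Split the indices $j$ into groups $G_1,\dots,G_{k_2}$ of size 518. Write $z=(a,b)\in\mathbb R^{k_1}\times\mathbb R^{k_2}$, and let $\delta>0$ be small. For each $j\in G_h$, create two pixels
$$x_{j\pm}=\frac{\langle u_j,a\rangle\pm\delta b_h}{\sqrt{20}} .$$
For each $h$, create five more pixels equal to $\gamma b_h$, where $\gamma>0$ solves $5\gamma^2+51.8\,\delta^2=1$. Then $\|x\|=\|z\|$. This defines a matrix $A$ with orthonormal columns, with $k=528n$ and $d=10410n$.

Write $\sigma_j=m_{j+}+m_{j-}$ and $\pi_j=m_{j+}m_{j-}$. Let $\bar s_h$ and $\bar m_h$ be the averages of $s$ and $m$ over the five copies of $\gamma b_h$.

**Estimating $b$.** Put
$$\hat b_h=\frac{b_h}{518}\sum_{j\in G_h}\big(s_{j+}s_{j-}+\sigma_j\bar s_h\big).$$
This lies in the space $\mathcal F_2$ of Appendix A.1. In the first term, $b_h$ is a multiple of $x_{j+}-x_{j-}$. In the second, it is read from the observed copies. The error is
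$$b_h-\hat b_h=\frac{b_h}{518}\sum_{j\in G_h}(\sigma_j\bar m_h-\pi_j).$$
The multiplier of $b_h$ is a multilinear quadratic form in $m$. Its squared coefficients sum to
$$\frac{10/25+1}{518}=\frac1{370}. \tag{8}$$

**Estimating $a$.** Put
$$W=\frac1{370}\Big(\sum_j\pi_jQ_j+\sum_{j\ne l}\sigma_j\sigma_lQ_jQ_l\Big).$$
By (7), $370I=\sum_jQ_j+4\sum_{j\ne l}Q_jQ_l$. Combining (7) with $4-\sigma_j\sigma_l=\sigma_j(2-\sigma_l)+2(2-\sigma_j)$ gives
$$370(I-W)=\sum_l\Big[(1-\pi_l)I+(2-\sigma_l)\Big(18I+\sum_{j\ne l}\sigma_jQ_j\Big)\Big]Q_l .$$
Here $1-\pi_l=s_{l+}+s_{l-}m_{l+}$ and $2-\sigma_l=s_{l+}+s_{l-}$. Hence
$$(I-W)a=\sum_{l,\pm}s_{l\pm}\,\phi_{l\pm}(s)\,\langle u_l,a\rangle,$$
where the vectors $\phi_{l\pm}(s)$ are affine in $s$ and do not depend on $\delta$.

Define $\hat a$ by replacing $\langle u_l,a\rangle$ with $\sqrt{20}\,x_{l\pm}$ in this sum. Its coordinates lie in $\mathcal F_2$, and $a-\hat a\to Wa$ in $L^2$ as $\delta\to0$.

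The matrix $W$ is also a multilinear quadratic form in $m$. Each $j$ contributes one monomial with coefficient $Q_j/370$. Each pair $j<l$ contributes four monomials with coefficient $(Q_jQ_l+Q_lQ_j)/370$. The squared Frobenius norms of the coefficients sum to
$$\frac1{370^2}\Big(10k_1+8\sum_{j<l}c_{jl}^2(1+c_{jl}^2)\Big)\le\frac{1.001\,k_1}{370}, \tag{9}$$
since $\sum_{j<l}c_{jl}^2=45k_1$ by (7).

**The risk.** By Lemma 1, $\hat x=A(\hat a,\hat b)$ is computed in two rounds. For any fixed multilinear quadratic form, as $q\to1$,
$$\mathbb E\Big\|\sum_{i<i'}m_im_{i'}C_{ii'}\Big\|_F^2=(1-q)^2\sum_{i<i'}\|C_{ii'}\|_F^2+O\big((1-q)^3\big).$$
By (8) and (9), the limit of the risk as $\delta\to0$ is at most
$$\frac{1.001}{370}(1-q)^2+O\big((1-q)^3\big).$$
On the other hand, (2) gives
$$\lim_{q\to1}\frac{(1-q)^2}{\mathcal E_2^*}=\frac{1-\rho}{\rho^2}=\frac{10410\cdot9882}{528^2}<369.01 .$$
We have $1.001\cdot369.01/370<0.999$. So we may fix $q$ close to one, and then $\delta$ small, to make the risk at most $0.999\,\mathcal E_2^*$.

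Block-diagonal copies of $A$, each estimated separately, preserve $\rho$ and the risk. This makes $d$ arbitrarily large. ∎

### A.7 Proof of Proposition 8

Choose $B\in\mathbb R^{(d-k/2)\times(k/2)}$ with orthonormal columns, such that any $k/2$ of its rows are independent. Let $A_0$ be block diagonal with blocks $I_{k/2}$ and $B$. Under $A_0$, each of the first $k/2$ pixels has variance one and is independent of all other pixels. Every estimator therefore has risk at least $(1-q)/2$.

Any $k/2$ rows of $A_0$ are linearly independent, and so are the monomials $s_T$. Hence the generators of $\mathcal F_{k/2}$ are linearly independent in $L^2$, and their Gram matrix is invertible at $A_0$. It follows that the residual of regressing $x$ on these generators is continuous in $A$ near $A_0$. By Lemma 1, for all $A$ close enough to $A_0$, every linear resampler with at most $k/2$ rounds has risk at least $(1-q)/3$.

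Perturb $A_0$ slightly to a matrix $A_1$ whose $k\times k$ minors are all nonzero, and take $A=A_1(A_1^TA_1)^{-1/2}$. This matrix has orthonormal columns, is close to $A_0$, and has no zero $k\times k$ minor. If at least $k$ pixels are observed, no nonzero vector of its range is supported on the missing pixels. Hence $\lambda_{\max}<1$. ∎
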